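# An Exchange Rate Between Invariants and Budgets: What Zero-Concentrated Differential Privacy Protects When Some Statistics Are Exact

Claude

*Autonomous unpublished manuscript*

## Abstract

Statistical agencies often publish some statistics exactly and protect the rest of their data by differential privacy (DP). Bailie, Gong, and Meng formalize this practice by imposing the DP condition only on data sets that share these *invariants*. They leave open how invariants should be traded against the protection loss budget. This article determines the worst-case trade-off for zero-concentrated DP (zCDP), the standard of the 2020 U.S. Census.

Suppose that the records are independent, the budget is $\rho^2$, and the invariants have entropy $k$. Put $\Lambda=\rho\sqrt{1+k}$. In a large population, the most information per record that can be disclosed is of order $\Lambda$ when $\Lambda\ge1$. When $\Lambda\le 1$, it is of order $\Lambda^2$, up to a factor $\log^2(2/\Lambda)$. Invariants therefore multiply the budget. In particular, $\Theta(1/\rho^2)$ exact bits are necessary and sufficient for a compliant mechanism to publish 99% of a file of random bits, however large the file. We also obtain a finite-population bound whose leading constant is sharp. Finally, we show that the only output metrics under which few invariants and a small budget rule out reconstruction are those that imply pure DP.

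## Media Summary

A census publishes a few numbers exactly and adds noise to the others. One might expect the total disclosure to be what the exact numbers reveal plus what the noisy ones reveal. This article shows that, under the type of guarantee used to describe the 2020 Census, the two amounts can multiply, and it calculates how large the product can be. The examples are not attacks on the Census. They show what its formal guarantee leaves out.

## 1. Motivations and Contributions

### 1.1 Comparing Budgets When the Invariants Differ

Bailie, Gong, and Meng (2025), henceforth BGM, describe two census disclosure control methods in a common language. Their Permutation Swapping Algorithm satisfies pure DP subject to the margins that swapping preserves. The TopDown Algorithm (TDA) of the 2020 Census satisfies zCDP subject to a shorter list of invariants. In both cases, the invariants split the possible data sets into *universes*, and only data sets in the same universe are compared.

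BGM stress that budgets attached to different invariants cannot be compared at face value. They call for a way of trading one against the other, and suggest disclosure risk and reconstruction attacks as possible yardsticks.

The obvious guess is that the two losses add. Invariants with entropy $k$ reveal $k$ nats. An ordinary zCDP mechanism with budget $\rho^2$ reveals at most $n\rho^2$ nats about $n$ independent records (Bun & Steinke, 2016, Theorem 1.10). The guess is thus $k+n\rho^2$, which would make any fixed amount of exact information negligible in a large population.

This guess is false. It is also unclear at the outset what should replace it, because a universe need not contain any two data sets that differ in a single record.

### 1.2 Main Contributions

First, we find the exchange rate (Theorem 1). What a zCDP specification permits is governed by the product $\rho^2(1+k)$, where $k$ is the *total* entropy of the invariants. The upper bound (Theorem 2) holds for every invariant function and every mechanism, and assumes nothing about how the mechanism behaves across universes.

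Second, we construct invariants that attain this rate with a number of universes that does not depend on $n$ (Theorem 3). This locates the threshold for reconstruction up to an absolute constant (Corollary 1). A second construction shows that the finite-population bound $k+n(\rho^2+2\rho\sqrt k)$ is asymptotically attained (Theorem 4).

Third, we identify the output metrics for which invariants and budgets combine additively (Theorem 5). They are exactly those that dominate a multiple of the metric of pure DP. Section 5 relates these results to census invariants.

The closest earlier result is due to Rogers, Roth, Smith, and Thakkar (2016). They show that a short description of a code containing the data, followed by an approximately DP algorithm, can reveal the whole data set. Approximate DP does not imply zCDP, and a partition into error-correcting codes needs a number of universes that grows with $n$. Their upper bounds concern mechanisms that are private on the whole domain. Appendix A covers other related work and the sources of our techniques.

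## 2. Invariants, Budgets, and Disclosure

### 2.1 Zero-Concentrated DP Subject to Invariants

A data set is a vector $x\in\mathcal X=\mathcal A^n$, where the alphabet $\mathcal A$ has finite size $q\ge2$. The input premetric $d$ is the Hamming distance. This agrees with BGM's unordered Hamming distance when each record carries a public label, such as an address. A mechanism $T$ has output law $P_x$ on input $x$. Logarithms are natural unless a base is shown.

For $\alpha>1$, let $D_\alpha(P\|Q)=\frac1{\alpha-1}\ln\int(dP/dQ)^\alpha\,dQ$ be the Rényi divergence. Let $D_{\rm Mult}(P,Q)=\sup_E|\ln(P(E)/Q(E))|$ be the output premetric of pure DP.

**Definition 1.** Let $c$ be any function on $\mathcal X$. A mechanism satisfies *zCDP with budget $\rho^2$ subject to $c$* if
$$D_\alpha(P_x\|P_y)\le\alpha\rho^2d(x,y)^2\qquad\text{for all }\alpha>1\text{ and all }x,y\text{ with }c(x)=c(y).\tag{1}$$

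This is BGM's specification $\rho$-DP$(\mathcal X,\mathscr D_c,d,D_{\rm NoR})$, in their parametrization. The universes are the level sets of $c$. Letting $\alpha\downarrow1$ gives
$$\mathrm{KL}(P_x\|P_y)\le\rho^2d(x,y)^2\qquad\text{whenever }c(x)=c(y).\tag{2}$$
We also use the following fact (Bun & Steinke, 2016, Lemma 2.2 and Proposition 3.3):
$$D_{\rm Mult}(P,Q)\le\varepsilon\quad\Longrightarrow\quad D_\alpha(P\|Q)\le\min\{\varepsilon,\ \alpha\varepsilon^2/2\}.\tag{3}$$

### 2.2 A Common Scale for Invariants and Budgets

Let $X=(X_1,\dots,X_n)$ have independent records, not necessarily identically distributed. The attacker sees $C=c(X)$ and the output $T$. We measure disclosure by the mutual information $I(X;C,T)$.

This quantity limits every reconstruction attack. Suppose that the records are fair bits and an attacker guesses an expected fraction $\frac12+\theta$ of them correctly. Fano's and Pinsker's inequalities then give
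$$2\theta^2n\le I(X;C,T).\tag{4}$$

**Definition 2.** The *disclosure rate* is
$$\mathcal L(\rho,k)=\limsup_{n\to\infty}\ \sup\ \frac1nI(X;C,T).$$
The supremum is over all finite alphabets, all laws with independent records, all invariants with entropy $H(C)\le k$, and all mechanisms satisfying (1).

The invariants themselves contribute at most $k/n$ per record, which vanishes in the limit. Any dependence of $\mathcal L$ on $k$ therefore comes from their interaction with the budget.

## 3. The Exchange Rate for Zero-Concentrated DP

### 3.1 Invariants Multiply the Budget

**Theorem 1.** *There is an absolute constant $a>0$ such that the following holds. Let $0<\rho\le1$, $k\ge0$, and $\Lambda=\rho\sqrt{1+k}$. Then*
$$
\begin{aligned}
a\Lambda^2&\le\mathcal L(\rho,k)\le6\Lambda^2\big(3+2\log_2(1/\Lambda)\big)^2&&\text{if }\Lambda\le1,\\
a\Lambda&\le\mathcal L(\rho,k)\le3\Lambda&&\text{if }\Lambda\ge1.
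\end{aligned}
$$
*The lower bounds hold with uniformly distributed records and at most $e^k$ universes.*

For comparison, pure DP with budget $\varepsilon$ and no invariants discloses at most $\min\{\varepsilon,\varepsilon^2/2\}$ nats per record. Theorem 1 has the same shape, with $\Lambda$ in the role of $\varepsilon$. Up to the factors displayed, multiplying $1+k$ by some amount has the same effect as multiplying the budget $\rho^2$ by that amount.

Theorem 1 is deduced in Appendix C from the next two theorems, which hold for every $n$.

### 3.2 How Much Can a Compliant Mechanism Disclose?

**Theorem 2.** *Suppose that the records are independent, $H(C)\le k$, and (2) holds for some $\rho>0$.*

*(A) We always have*
$$I(X;C,T)\le k+n\big(\rho^2+2\rho\sqrt k\big).$$

*(B) If $\Lambda=\rho\sqrt{1+k}\le1$, then*
$$I(X;C,T)\le k+6n\Lambda^2\big(3+2\log_2(1/\Lambda)\big)^2.$$

The rate in (A) has a familiar form. The Census Bureau converts zCDP budgets to approximate DP by the formula $\varepsilon=\rho^2+2\rho\sqrt{\ln(1/\delta)}$. In (A), the number of universes can be read as taking the place of $1/\delta$.

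The proof is in Appendix B, and we sketch it here. Part (A) cuts the population into blocks of $m$ records. Each block pays $k$ for the invariants and $\rho^2m^2$ for the mechanism. For small $\Lambda$, this gives only the square root of the true rate.

Part (B) merges small blocks in pairs. Conditioning on the invariants can create $k$ nats of dependence between two halves, and we cannot afford to pay this at every merger. We therefore imagine running the mechanism $N$ times. The dependence is paid for only once, so its share per run is $k/N$. The price is that different runs may repeat the same information. A transportation inequality shows that this repetition is small: the early runs can move the posterior only a short Hamming distance, and by (2) the next run can barely detect such a move. Optimizing $N$ gives a recursion for the square root of the information.

### 3.3 Can That Much Actually Be Disclosed?

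Let $V_j$ be the number of points in a Hamming ball of radius $j$ in $\mathcal A^n$.

**Theorem 3.** *Let $0<\rho\le1$ and $\lambda\ge\rho$. Let $R\ge0$ be an integer such that $V_{j+1}\le e^\lambda V_j$ for all $j\ge R$. For every law of $X$, there are an invariant $c$ with at most $\exp(15\lambda^2/\rho^2)$ values and a mechanism $T$ with outputs in $\mathcal X$ such that (1) holds and*
$$\Pr\big(d(T,X)\le R\big)\ge1-2\exp(-16\lambda^2/\rho^2).$$
*For any $\beta\in(0,1)$, the condition on $V_j$ holds with $R=\lfloor\beta n\rfloor$ whenever $\lambda\ge\ln(q/\beta)$.*

The proof is in Appendix C. Apart from one leftover universe, each universe is a union of clusters. The data sets in a cluster lie within distance $R$ of a common center, and the mechanism almost always publishes that center. Different clusters are separated by a gap of order $\lambda/\rho^2$. Across such a gap, the quadratic allowance in (1) is large enough to let the center change. Although a cluster has radius of order $n$, the cost of creating the gaps does not depend on $n$.

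**Corollary 1.** *Let $\rho\le1/4$ and $n\ge1/\rho^2$, and let the records be independent fair bits. Let $k^*$ be the least entropy of an invariant under which some mechanism satisfying (1) allows an expected 99% of the records to be guessed correctly. Then*
$$\frac1{30\rho^2}\le k^*\le\frac{440}{\rho^2}.$$

*Proof.* For the upper bound, apply Theorem 3 with $\beta=0.009$ and $\lambda=\ln(2/\beta)$. For the lower bound, put $y=\rho\sqrt{k^*}$. Equation (4) and Theorem 2(A) give $0.48\le y^2+\frac1{16}+2y$. Hence $y\ge0.19$ and $y^2>1/30$. ∎

When the invariants may grow with $n$, the constant in Theorem 2(A) is attained.

**Theorem 4.** *Let $q>n$ be prime, let $1\le s\le n$ be an integer, and let $\beta\in(0,1)$. Put $k=s\ln q$, and suppose that*
$$\ln(qn^2/\beta)\le2\rho\sqrt k.$$
*Then there are an invariant with $e^k$ values and a mechanism satisfying (1) that, on every input $x$, outputs $x$ itself with probability at least $1-\beta$.*

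*Consequently, for each $\rho>0$ there is a sequence of examples with $n,k\to\infty$ and $k=o(n)$ along which the ratio of the two sides of Theorem 2(A) tends to one.*

Appendix D gives the proof.

## 4. Which Output Premetrics Avoid the Multiplication?

BGM's framework allows any output premetric $D$. The corresponding condition is
$$D(P_x,P_y)\le\varepsilon\,d(x,y)\qquad\text{whenever }c(x)=c(y).\tag{5}$$
In this section all output spaces are finite. Call $D$ an *output metric* if it takes values in $[0,\infty]$, vanishes on identical distributions, is symmetric, satisfies the triangle inequality, and does not increase under randomized post-processing. Examples are $D_{\rm Mult}$, $D_{\rm NoR}$, total variation distance, and Hellinger distance.

**Theorem 5.** *Let $D$ be an output metric.*

*(A) Suppose that $D\ge\kappa D_{\rm Mult}$ for some $\kappa>0$. Then (5) implies $I(X;C,T)\le H(C)+n\varepsilon/\kappa$ for every law of $X$.*

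*(B) Suppose that no such $\kappa$ exists. Then for all $\varepsilon>0$ and $\beta\in(0,\frac12)$ there is an $r$ with the following property. For every $n$, there are $\lceil r\log_2(2n+1)\rceil$ subpopulation counts $\sum_{i\in S}x_i$ on $\{0,1\}^n$ subject to which (5) is satisfied by publishing every record after an independent flip with probability $\beta$.*

Thus an output metric either implies pure DP, or lets logarithmically many exact counts license near-total disclosure at any positive budget. The proof is in Appendix E.

## 5. What About the Census Invariants?

Theorem 1 is a worst case over invariants and mechanisms. Structure in either one can restore additivity.

Consider the mechanism first. As BGM describe it, the TDA post-processes the invariants together with one noisy release that satisfies zCDP on the whole domain. For independent records, any mechanism of this form discloses at most $H(C)+n\rho^2$ nats. Theorem 3 shows that this conclusion can be lost when the mechanism is summarized by condition (1) alone.

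Counts within publicly known strata are also well behaved.

**Proposition 1.** *Partition the records into fixed strata. Suppose that the records are independent, and identically distributed within each stratum. Let $N$ list the histograms of the strata, and let $c$ be a function of $N$. Then (1) implies*
$$I(X;C,T)\le H(N)+4n\rho^2.$$

*Proof.* We have $I(X;C,T)\le H(N)+\sum_iI(X_i;T\mid X_{<i},N)$. Given $(X_{<i},N)$, the remaining values in each stratum are arranged uniformly at random. Let $u\ne v$ be possible values of $X_i$. Draw a data set conditionally on $X_i=u$, and exchange record $i$ with a uniformly chosen later record of its stratum that has value $v$. The result has the conditional law given $X_i=v$. The two data sets share a universe and are at distance two.

By (2) and convexity, the two conditional laws of $T$ have divergence at most $4\rho^2$. Each summand is therefore at most $4\rho^2$. ∎

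Since $m$ subpopulations generate at most $2^m$ strata, $m$ counts of fair bits allow at most $2^m\ln(n+1)+4n\rho^2$ nats to be disclosed. For zCDP with a small budget, the order $\log n$ in Theorem 5(B) is therefore optimal.

Two crossing classifications, as in swapping, can behave very differently.

**Example 1.** Take a $\Delta$-regular bipartite graph with girth at least $g$. Such graphs exist for all $\Delta\ge2$ and $g$ (Erdős & Sachs, 1963). Interpret the two sides as holding categories $h$ and locations $s$, and place one household on each of the $n$ edges. Let the domain fix each household's $(h,s)$ and leave free a confidential binary matching variable $m$.

BGM's swapping invariants $n_{mh\cdot}$ and $n_{m\cdot s}$ have entropy at most $(2n/\Delta)\ln(\Delta+1)$. This is an arbitrarily small fraction of $n$ when $\Delta$ is large.

Two distinct data sets in one universe differ on a set of edges in which no vertex has degree one. That set contains a cycle, so the two data sets are at distance at least $g$. By (3), publishing every household's $m$ with error probability 1% satisfies (1) as soon as $g\ge(\ln99)/\rho^2$.

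Under pure DP, the same invariants allow at most $H(C)+n\varepsilon$ nats. The output premetric is therefore essential to the meaning of a guarantee with swapping invariants.

## 6. Discussion

The results give a quantitative version of the trade-off that BGM propose. Under pure DP, the entropy of the invariants is added to a bound on total disclosure. Under zCDP it multiplies the budget. An agency that reports only a budget and the amount of exact information cannot promise substantially more than Theorem 2 gives. To promise more, it must use the structure of its invariants, or state that its noisy measurements are private on the whole domain and chosen without reference to the invariants.

Three limitations should be stated.

- For $\Lambda\le1$, the bounds differ by a factor of order $\log^2(2/\Lambda)$. This factor does not involve $n$ or the alphabet, but we do not know whether it can be removed.
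- The constant 2 in Theorem 2(A) is shown to be sharp only when $\rho\sqrt k$ is much larger than $\ln n$.
- The disclosure rate is an average over independent records. It does not bound the risk to each individual, and the invariants that attain it are designed for that purpose.

## Appendix A. Other Related Work

Kifer and Machanavajjhala (2011) show that exact statistics can undermine a later DP release. He et al. (2014) and Cho and Awan (2024) respond by changing the neighbor relation. Gong and Meng (2020) and Lafferty and Roy (2026) design noise that respects invariants. Protivash et al. (2022) give reconstruction attacks on other relaxations of DP that restrict which data sets are compared.

Information bounds for ordinary DP go back to McGregor et al. (2010) and De (2012). Cairney-Leeming et al. (2026) use such a bound to study reconstruction of a target record under ordinary zCDP.

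The good behavior of pure DP is known. It composes with outputs of short description length (Dwork et al., 2015), and it extends from any subset of the domain at twice the budget (Borgs et al., 2018). Theorem 5(A) is an elementary statement of this kind. The new part of that theorem is (B).

Our proofs borrow several ideas:

- The sequential coupling in Lemma 2 is Marton's (1986).
- Conditioning on extra observations to control dependence, as in Lemma 3, is in the spirit of Montanari (2008) and Raghavendra and Tan (2012).
- Recursions over block sizes appear in the study of uniform stability (Feldman & Vondrák, 2019; Bousquet et al., 2020).
- Theorem 3 combines a random padded partition (see Mendel & Naor, 2007) with the exponential mechanism (McSherry & Talwar, 2007).
- Theorems 4 and 5(B) follow Rogers et al. (2016) in using parity checks to confine the data to a code.
- The reduction to Bernoulli pairs in Appendix E is that of Kairouz et al. (2015).

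## Appendix B. Proof of Theorem 2

For $S\subset\{1,\dots,n\}$, write $X_S$ for the records in $S$ and $\mu_S$ for their law, which is a product measure. Define
$$G_S=(X_{S^c},C),\qquad J(S)=I(X;T\mid G_S).$$
By independence,
$$I(X_S;G_S)=I(X_S;C\mid X_{S^c})\le k.\tag{6}$$

**Lemma 1.** *We have $J(S)\le\rho^2|S|^2$. Moreover, for every partition $\Pi$ of $\{1,\dots,n\}$,*
$$I(X;C,T)\le|\Pi|\,k+\sum_{S\in\Pi}J(S).$$

*Proof.* Let $X'$ be a conditionally independent copy of $X$ given $G_S$. Convexity gives $J(S)\le\mathbb E\,\mathrm{KL}(P_X\|P_{X'})$. The two copies share a universe and differ only on $S$, so (2) proves the first claim.

Order the blocks, and let $X_{<S}$ be the records in the blocks before $S$. By the chain rule and independence,
$$I(X;C,T)=\sum_SI(X_S;C,T,X_{<S})\le\sum_SI(X_S;G_S,T).$$
Each term on the right is at most $k+J(S)$ by (6). ∎

*Proof of Theorem 2(A).* Take $m=\max\{1,\lceil\sqrt k/\rho\rceil\}$, and use at most $1+n/m$ blocks of size at most $m$. Lemma 1 gives the bound $k+n(k/m+\rho^2m)$. Here $k/m\le\rho\sqrt k$ and $\rho^2m\le\rho\sqrt k+\rho^2$. ∎

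The next lemma limits what $T$ can have in common with any other observation of $X$.

**Lemma 2.** *If $W$ and $T$ are conditionally independent given $X$, then*
$$I(W;T\mid G_S)\le2\rho^2|S|\big(1+2k+I(X;W\mid G_S)\big).$$

*Proof.* Let $\nu$ be a law on $\mathcal A^S$. Couple $Y\sim\nu$ with $Z\sim\mu_S$ one coordinate at a time. At step $i$, use a maximal coupling of $\mu_i$ and the conditional law of $Y_i$ given $Y_{<i}$. Let $p_i$ be the conditional probability, given the past, that $Y_i\ne Z_i$.

Pinsker's inequality and the chain rule give $\sum_i\mathbb Ep_i^2\le\frac12\mathrm{KL}(\nu\|\mu_S)$. The variable $d(Y,Z)-\sum_ip_i$ is a sum of martingale differences, so its second moment is at most $|S|/4$. Hence
$$\|d(Y,Z)\|_2\le\sqrt{|S|}\Big(\sqrt{\tfrac12\mathrm{KL}(\nu\|\mu_S)}+\tfrac12\Big).$$
Given a second law $\nu'$, glue the two couplings along $Z$. The triangle and Cauchy–Schwarz inequalities yield $Y\sim\nu$ and $Y'\sim\nu'$ with
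$$\mathbb E\,d(Y,Y')^2\le2|S|\big(1+\mathrm{KL}(\nu\|\mu_S)+\mathrm{KL}(\nu'\|\mu_S)\big).\tag{7}$$

Now let $\nu$ be the law of $X_S$ given $(G_S,W)=(g,w)$, and let $\nu'$ be its law given $G_S=g$. Both describe data sets with the same records outside $S$ and the same invariants. By conditional independence, the corresponding laws of $T$ are the mixtures of $P_x$ under $\nu$ and $\nu'$. By joint convexity and (2), the divergence between these mixtures is at most $\rho^2$ times the right side of (7).

Average over $(g,w)$. The divergence between the mixtures averages to $I(W;T\mid G_S)$. By (6), the two divergences in (7) average to at most $k+I(X;W\mid G_S)$ and $k$, respectively. ∎

**Lemma 3.** *If $S$ is the disjoint union of $S_1$ and $S_2$, then*
$$\sqrt{J(S)}\le\sqrt{J(S_1)+J(S_2)}+\sqrt{6\rho^2|S|(1+k)}.$$

*Proof.* We may assume that $S$ is nonempty. Write $G=G_S$, $J'=J(S_1)+J(S_2)$, and $b=\rho^2|S|$. Let $T_1,T_2,\dots$ be conditionally independent runs of the mechanism on the same $X$. Put $W_N=(T_1,\dots,T_N)$ and $f(N)=I(X;W_N\mid G)$, with $f(0)=0$.

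By the chain rule,
$$f(N)\le I(X_{S_1};X_{S_2}\mid G)+I(X_{S_1};W_N\mid X_{S_2},G)+I(X_{S_2};W_N\mid X_{S_1},G).$$
The pair $(X_{S_2},G)$ is $G_{S_1}$, and $(X_{S_1},G)$ is $G_{S_2}$. The first term is therefore at most $I(X_{S_1};G_{S_1})\le k$. Since the runs are conditionally independent, the other two terms are at most $NJ(S_1)$ and $NJ(S_2)$. Thus
$$f(N)\le k+NJ'.\tag{8}$$

Conditional independence also gives $I(X,W_j;T_{j+1}\mid G)=J(S)$. Expanding the left side,
$$J(S)=I(W_j;T_{j+1}\mid G)+f(j+1)-f(j).$$
By Lemma 2 and (8), the first term on the right is at most $2b(1+3k+jJ')$. Average over $j=0,\dots,N-1$ and use (8) again:
$$J(S)\le J'+\frac kN+b(N-1)J'+2b(1+3k).$$
If $J'>0$, choose $N=\max\{1,\lceil\sqrt{k/(bJ')}\rceil\}$. If $J'=0$, let $N\to\infty$. In either case,
$$J(S)\le J'+2\sqrt{bkJ'}+6b(1+k)\le\Big(\sqrt{J'}+\sqrt{6b(1+k)}\Big)^2.\qquad∎$$

*Proof of Theorem 2(B).* Since $\rho\le\Lambda\le1$, the integer $m=\lceil\rho^{-2}\rceil$ is at most $2\rho^{-2}$. Let $\Pi_0$ have at most $1+n/m$ blocks of size at most $m$. Obtain $\Pi_{j+1}$ by splitting every block of $\Pi_j$ as evenly as possible, allowing empty blocks. Put $E_j=\sum_{S\in\Pi_j}J(S)$. Lemma 3 and Minkowski's inequality give
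$$\sqrt{E_j}\le\sqrt{E_{j+1}}+\Lambda\sqrt{6n}.$$

Let $L=\lceil\log_2(2/\Lambda^2)\rceil$. Every block of $\Pi_L$ has size at most $\lceil m/2^L\rceil\le2(1+k)$. Lemma 1 gives $E_L\le2n\Lambda^2$, so $E_0\le n\Lambda^2(\sqrt2+\sqrt6L)^2$.

Finally, $|\Pi_0|k\le k+n\Lambda^2$. By Lemma 1,
$$I(X;C,T)\le k+n\Lambda^2\big(1+(\sqrt2+\sqrt6L)^2\big)\le k+6n\Lambda^2(L+1)^2.$$
Since $L+1\le3+2\log_2(1/\Lambda)$, this is the claim. ∎

## Appendix C. Proofs of Theorems 3 and 1

*Proof of Theorem 3.* Put
$$u=\lambda^2/\rho^2,\qquad\ell=4\lambda,\qquad s=\lceil2\ell/\rho^2\rceil,\qquad\gamma=e^{-\ell^2/\rho^2}=e^{-16u}.$$
The assumptions give $u\ge\max\{1,\lambda\}$, and hence $\lambda s\le9u$.

**Step 1: Clusters.** For $x,t\in\mathcal X$, define
$$w_x(t)=\exp\big(-2\lambda\,(d(x,t)-R-s)_+\big).$$
Summation by parts and the growth condition give
$$\sum_tw_x(t)=(1-e^{-2\lambda})\sum_{j\ge0}e^{-2\lambda j}V_{R+s+j}\le2e^{\lambda s}V_R.\tag{9}$$

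Let $p=e^{-\lambda s}/4$. Form a random set of centers by including each $t\in\mathcal X$ independently with probability $p/V_R$. Call $x$ *good* if both of the following hold:

1. Exactly one center, denoted $t(x)$, lies within distance $R$ of $x$.
2. The centers farther than $R$ from $x$ have total $w_x$-weight less than one.

These events are independent. The first has probability at least $p(1-p)\ge3p/4$. The second has probability at least $1/2$, by (9) and Markov's inequality. Every $x$ is therefore good with probability at least $e^{-9u}/11$.

Suppose that $x,y$ are good and $t(x)\ne t(y)$. Then $w_y(t(x))<1$, so $d(y,t(x))>R+s$. Consequently,
$$d(x,y)>s.\tag{10}$$

**Step 2: The mechanism on good data sets.** For good $x$, let $B_x$ be the distribution on the centers proportional to $w_x$. The weights and the normalizing constant each change by a factor of at most $e^{2\lambda d(x,y)}$ from $x$ to $y$. Hence
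$$D_{\rm Mult}(B_x,B_y)\le\ell\,d(x,y).$$
Goodness also gives $B_x(t(x))\ge1/2$. Define
$$P_x=(1-\gamma)\delta_{t(x)}+\gamma B_x.$$
We verify (1) for good $x,y$ at distance $d$.

Suppose first that $t(x)\ne t(y)$. Pointwise, $P_x\le2B_x$ and $P_y\ge\gamma B_y$. Therefore
$$D_\alpha(P_x\|P_y)\le\ln2+\ell^2/\rho^2+\ell d.$$
By (10), $d\ge2\ell/\rho^2$. Thus $\ell d\le\rho^2d^2/2$ and $\ln2\le\ell^2/\rho^2\le\rho^2d^2/4$. The sum is at most $\rho^2d^2$.

Suppose next that $t(x)=t(y)$. Put $v=d\sqrt{\alpha(\alpha-1)}$ and $z=(\alpha-1)D_\alpha(B_x\|B_y)$. By (3), $z\le\min\{\ell v,\ell^2v^2/2\}$. The map $(P,Q)\mapsto\sum_tP(t)^\alpha Q(t)^{1-\alpha}$ is jointly convex, so
$$e^{(\alpha-1)D_\alpha(P_x\|P_y)}-1\le\gamma(e^z-1)\le\gamma ze^z\le\gamma\,\frac{\ell^2v^2}2\,e^{\ell v}.$$
Since $\ell v\le\rho^2v^2/2+\ell^2/(2\rho^2)$, the last expression is at most
$$\Big[\gamma\,\frac{\ell^2}{2\rho^2}\,e^{\ell^2/(2\rho^2)}\Big]\,\rho^2v^2e^{\rho^2v^2/2}.$$
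The bracket equals $8ue^{-8u}\le1$. Also $\xi e^{\xi/2}\le e^\xi-1$ for $\xi\ge0$. Hence $(\alpha-1)D_\alpha(P_x\|P_y)\le\rho^2v^2$, which is (1).

**Step 3: The invariant.** Draw $M=\lceil176ue^{9u}\rceil$ independent sets of centers. A fixed $x$ is good for none of them with probability at most $e^{-16u}$. We can therefore fix the sets so that $X$ is good for none of them with probability at most $e^{-16u}$.

Let $c(x)$ be the index of the first set for which $x$ is good, and let $c(x)=0$ if there is none. On universe $j\ge1$, use the mechanism of Step 2 for the $j$th set. On universe $0$, output a constant. Then (1) holds in every universe, and
$$\Pr\big(d(T,X)>R\big)\le e^{-16u}+\gamma=2e^{-16u}.$$
The number of universes is at most $M+1\le178ue^{9u}\le e^{15u}$.

**Step 4: Growth of balls.** Let $A_j=\binom nj(q-1)^j$ be the size of a sphere. For $\lfloor\beta n\rfloor\le j<n$,
$$A_{j+1}=\frac{(n-j)(q-1)}{j+1}A_j\le\frac{q-1}\beta V_j.$$
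Thus $V_{j+1}\le(q/\beta)V_j$. For $j\ge n$ this is trivial. ∎

*Proof of Theorem 1.* The upper bounds follow from Theorem 2, using $\rho^2+2\rho\sqrt k\le3\Lambda$. It remains to show that $\mathcal L\ge a\min\{\Lambda,\Lambda^2\}$.

Suppose that $k<15$. Use fair bits and no invariants, and flip each bit with probability $1/(1+e^\rho)$. This satisfies (1) by (3). By (4), it discloses at least $\frac12\tanh^2(\rho/2)$ nats per record. This suffices because $\Lambda^2\le16\rho^2$.

Now suppose that $k\ge15$, and put $\lambda=\rho\sqrt{k/15}$. Then $\lambda\ge\max\{\rho,\Lambda/4\}$. Let $X$ be uniform. For any $R$ satisfying the growth condition, Theorem 3 uses at most $e^k$ universes and gives $\Pr(d(T,X)\le R)\ge1/2$. If $X$ and $T$ were independent, this event would have probability $V_R/q^n$. Data processing therefore gives
$$I(X;T)\ge\tfrac12\ln(q^n/V_R)-\ln2.\tag{11}$$
We apply (11) in two ways.

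First take $q=2$, $\beta=1/(1+e^{\lambda/2})$, and $R=\lfloor\beta n\rfloor$. Choose $h$, independently of $n$, so that
$$\sum_{i=0}^he^{-3\lambda i/4}\ge\frac1{1-e^{-\lambda}}.$$
The ratio $A_{i-1}/A_i=i/(n-i+1)$ increases in $i$, and at $i=R-h$ it tends to $e^{-\lambda/2}$. For large $n$, it is thus at least $e^{-3\lambda/4}$ whenever $R-h\le i\le n$. Hence $V_{j+1}\ge A_{j+1}/(1-e^{-\lambda})$ for $R\le j<n$, which is equivalent to $V_{j+1}\le e^\lambda V_j$.

Hoeffding's inequality gives $\ln(2^n/V_R)\ge\frac n2\tanh^2(\lambda/4)$. By (11),
$$\mathcal L\ge\tfrac14\tanh^2(\lambda/4).$$
This settles the case $\lambda\le6$.

If $\lambda>6$, take $q=\lfloor e^\lambda/2\rfloor\ge e^\lambda/4$ and $R=\lfloor n/2\rfloor$. The growth condition holds by Step 4. Since $V_R\le2^nq^{n/2}$,
$$\ln(q^n/V_R)\ge n(\lambda/2-2\ln2)\ge n\lambda/4.$$
By (11), $\mathcal L\ge\lambda/8$. ∎

## Appendix D. Optimality of Theorem 2(A)

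*Proof of Theorem 4.* Identify $\mathcal A$ with the field $\mathbb F_q$, and take the Reed–Solomon checks
$$c(x)=\Big(\sum_{i=1}^ni^jx_i\Big)_{j=0}^{s-1}.$$
Any $s$ columns of this linear map are independent. Hence $c$ takes $q^s=e^k$ values, and every nonzero element of $\ker c$ has more than $s$ nonzero entries. Exactly $q^{d-s}$ elements of $\ker c$ are supported in a given set of size $d>s$.

Generate a random vector $\xi$ as follows. Choose a size uniformly from $\{1,\dots,n\}$, then a uniform set of that size, then a uniform element of $\ker c$ supported in that set. If $z\in\ker c$ has $d\ge1$ nonzero entries, then
$$\Pr(\xi=z)\ge n^{-1-d}q^{s-d}.$$

Let $\Pr(N=j)=(1-\beta)\beta^j$ for $j\ge0$. The mechanism outputs $x+\xi_1+\dots+\xi_N$, where the $\xi_j$ are independent copies of $\xi$, independent of $N$. It returns $x$ with probability at least $1-\beta$.

The law $\pi$ of the added noise satisfies $\pi=(1-\beta)\delta_0+\beta\,(\pi*\mathrm{Law}(\xi))$. Therefore $\pi(w+z)\ge\beta\Pr(\xi=z)\,\pi(w)$ for all $w$. For $x,y$ in one universe at distance $d\ge1$, take $z=\pm(x-y)$ to obtain
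$$D_{\rm Mult}(P_x,P_y)\le d\ln(qn^2/\beta)-k\le2\rho d\sqrt k-k\le\rho^2d^2.$$
By (3), this implies (1).

For the last claim, fix $\rho$ and let $n\to\infty$. Take $\beta=1/n$ and a prime $q$ with $\ln q\sim(\ln n)^2$. Let $s$ be the least integer satisfying the hypothesis. Then $s\sim(\ln q)/(4\rho^2)$, so $s\le n$ for large $n$, $k=o(n)$, and $2\rho\sqrt k\sim\ln q$.

The right side of Theorem 2(A) is therefore $(1+o(1))n\ln q$. For uniform $X$, Fano's inequality gives $I(X;T)\ge(n-1)\ln q-\ln2$. ∎

## Appendix E. Proof of Theorem 5

*Proof of (A).* Within a universe, $\mathrm{KL}(P_x\|P_y)\le D_{\rm Mult}(P_x,P_y)\le n\varepsilon/\kappa$. By convexity, $I(X;T\mid C)\le n\varepsilon/\kappa$. ∎

*Proof of (B).* Let $\varphi(t)=\sup\{D(P,Q):D_{\rm Mult}(P,Q)\le t\}$. We first show that $\varphi(t)/t\to0$ as $t\to\infty$.

Fix $\eta>0$. By assumption, some pair has $D<\eta D_{\rm Mult}$. We may take its multiplicative distance $b$ to be finite. Indeed, if it is infinite, mixing both laws with a little of the uniform law makes it finite and arbitrarily large without increasing $D$.

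Write $\Delta(p,p')$ for the value of $D$ on Bernoulli laws with parameters $p$ and $p'$. Applying the indicator of an outcome that attains $D_{\rm Mult}$ gives
$$\Delta(p,pe^{-b})\le\eta b\tag{12}$$
for some $p\in(0,1)$. Randomly changing ones to zeros shows that (12) holds for every smaller $p$ as well. Fix such a $p<1/2$.

We claim that $\Delta(p,1-p)<\infty$. For $w\in[p,1-p]$ and $v\in[0,p]$, send a bit $z$ to a Bernoulli variable with parameter $w+v(z-p)$. This maps the pair in (12) to $(w,\ w-vp(1-e^{-b}))$. Finitely many such steps lead from $1-p$ to $p$, and the triangle inequality proves the claim.

Given $t>0$, put $j=\lceil t/b\rceil$ and $\theta=pe^{-jb}$. By (12), its mirror image, and the triangle inequality,
$$\Delta(\theta,1-\theta)\le2j\eta b+\Delta(p,1-p).$$
Suppose that $D_{\rm Mult}(P,Q)\le t$. Since $\theta\le1/(1+e^t)$, the rule
$$1\mapsto\frac{(1-\theta)P-\theta Q}{1-2\theta},\qquad0\mapsto\frac{(1-\theta)Q-\theta P}{1-2\theta}$$
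is a valid randomized map. It sends the Bernoulli laws with parameters $1-\theta$ and $\theta$ to $P$ and $Q$. Hence $\limsup_{t\to\infty}\varphi(t)/t\le2\eta$. Since $\eta$ was arbitrary, $\varphi(t)/t\to0$.

Put $\lambda=\ln((1-\beta)/\beta)$, and choose an integer $r\ge1$ such that $\varphi(\lambda d)\le\varepsilon d$ for all $d\ge r$. The flipping mechanism has $D_{\rm Mult}(P_x,P_y)=\lambda d(x,y)$. It therefore satisfies (5) provided that distinct data sets in the same universe are at distance at least $r$.

Choose $m=\lceil r\log_2(2n+1)\rceil$ subpopulations independently and uniformly at random. A fixed nonzero $z\in\{-1,0,1\}^n$ sums to zero over all of them with probability at most $2^{-m}$. Fewer than $(2n+1)^r$ such vectors have fewer than $r$ nonzero entries. By the union bound, some choice of subpopulations separates every pair of distinct data sets at distance less than $r$. ∎
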